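\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\mf}{\mathfrak{m}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
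\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nd}[1]{\|#1\|_{(\delta)}}
\newcommand{\Nd}[1]{\Bigl\|#1\Bigr\|_{(\delta)}}

\title{Gaussian equivalence for CNN under optimal moment assumptions\\
and on arbitrary compact input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the moment assumptions under which convolutional neural networks
with i.i.d.\ centered weights converge to a Gaussian process in the space of
continuous functions, when the numbers of channels diverge at arbitrary rates.
For locally Lipschitz patch-extraction operators with growth of order $r$, it
suffices that the output weights have two moments and the other weights $2r$
moments, whatever the depth and the input dimension. Each of these conditions
is necessary. In particular, finite variance is enough for ReLU networks with
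max or average pooling. We then let the inputs range over any compact metric
space. If the weights leaving the first hidden layer also have a moment of
order larger than two, the functional limit holds at all depths if and only if
it holds for one hidden layer. This additional moment cannot be dispensed with.
\end{abstract}

\noindent\textbf{Keywords:} convolutional neural network; Gaussian process;
functional central limit theorem; heavy-tailed weights; multiplier inequality.

\noindent\textbf{MSC2020:} Primary 60F17; 60G15. Secondary 60B12; 68T07.

\bigskip

A neural network with independent random weights behaves like a Gaussian
process when its hidden layers are wide. This was observed for one hidden layer
in \cite{Neal}, and extended to deep fully connected networks in
\cite{Lee,Matthews} and to convolutional neural networks (CNNs) in
\cite{Garriga,Novak}. Convergence of a fully connected network as a random
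continuous function was proved in \cite{Bracale} for Gaussian weights and in
\cite{Hanin} for weights with moments of all orders. Non-Gaussian weights are
also treated in \cite{GolikovYang} and, with rates of convergence, in
\cite{BGRS,Celli,GKR}.

The result closest to ours is due to Bassetti and De Palma \cite{BD}. They
consider CNNs with $L$ hidden layers whose patch-extraction operators are
locally Lipschitz with growth of order $r$. They prove functional convergence
when the weights of layer $\ell$ have a finite moment of order $qr^{L-\ell}$,
where $q$ exceeds both $2$ and the dimension of the input. For a ReLU network
acting on $32\times32$ color images this amounts to more than $3072$ moments,
and for $r>1$ the requirement grows exponentially with the depth.

We show that neither the dimension nor the depth plays any role. Our main
result, Theorem~\ref{thm:main}, gives the same conclusion with two moments at
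the output layer and $2r$ moments elsewhere, and Theorem~\ref{thm:necessity}
shows that these conditions are necessary. The argument uses nothing about the
geometry of the input set. It therefore also gives a criterion on an arbitrary
compact metric space, with no entropy condition: by Theorem~\ref{thm:transfer},
the deep network satisfies the functional central limit theorem exactly when
the network with one hidden layer does.

Under our assumptions the pre-activations may have infinite variance, so that
the Kolmogorov--Chentsov criterion used in \cite{BD} is not available. We
propagate a different property through the layers: linear combinations of the
features of a layer, with i.i.d.\ coefficients, are tight uniformly in the law
of the coefficients. Talagrand's comparison theorem allows us to replace the
nonlinearity by its random Lipschitz constant. A multiplier inequality,
Proposition~\ref{prop:multiplier}, then absorbs this constant and the weights
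into new i.i.d.\ coefficients for the previous layer, with no loss of
integrability.

Section~\ref{sec:setup} contains the model, the results and a comparison with
earlier work. All proofs are given in Section~\ref{sec:proofs}.

\section{Convolutional networks and optimal Gaussian equivalence}
\label{sec:setup}

We use the model of \cite{BD,BDL}. Layer $\ell$ has $C_\ell$ channels, $N_\ell$
spatial positions, and a finite mask $\CM_\ell$ with $M_\ell$ elements. The
patch-extraction operators are deterministic maps
\[
T^{(\ell)}_m=\bigl(T^{(i,\ell)}_m\bigr)_{i=1}^{N_{\ell+1}}:
\RE^{N_\ell}\to\RE^{N_{\ell+1}},\qquad m\in\CM_\ell,
\]
which encode activation, pooling, padding and stride. The input
$\bx=[x_{c,i}]$ ranges over a compact set $\CX\subset\RE^{C_0\times N_0}$.
Starting from $h^{(0)}_c(\bx)=(x_{c,i})_{i\le N_0}$, the pre-activations
$h^{(\ell)}_c(\bx)=(h^{(\ell)}_{c,i}(\bx))_{i\le N_\ell}$ are given by
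\begin{equation}\label{eq:network}
h^{(\ell+1)}_c(\bx)=\frac1{\sqrt{M_\ell C_\ell}}
\sum_{c'=1}^{C_\ell}\sum_{m\in\CM_\ell}
W^{(\ell)}_{m,c',c}\,T^{(\ell)}_m\bigl(h^{(\ell)}_{c'}(\bx)\bigr),
\qquad c\le C_{\ell+1},\quad \ell=0,\dots,L,
\end{equation}
where $L\ge1$. As in \cite{BD}, there are no biases. Fully connected networks
correspond to $N_\ell=M_\ell=1$. We write $\|\cdot\|$ for the Euclidean norm,
and $\CC(\CX,\RE^N)$ for the space of continuous functions with the supremum
norm $\|\cdot\|_\infty$.

\begin{assumption}[Diverging channels]\label{A:widths}
For $\ell=1,\dots,L$, one has $C_\ell=C_\ell(n)\to\infty$ as $n\to\infty$. All
the other ingredients of the model are independent of $n$.
\end{assumption}

\begin{assumption}[Operators]\label{A:lip}
The maps $T^{(0)}_m$ are continuous. There are $A>0$ and $r_1,\dots,r_L\ge1$
such that, for $\ell=1,\dots,L$, $m\in\CM_\ell$ and $z,z'\in\RE^{N_\ell}$,
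\begin{equation}\label{eq:lip}
\bigl\|T^{(\ell)}_m(z)-T^{(\ell)}_m(z')\bigr\|
\le A\bigl(1+\|z\|+\|z'\|\bigr)^{r_\ell-1}\|z-z'\|.
\end{equation}
\end{assumption}

\begin{assumption}[Weights]\label{A:weights}
The weights are independent, and each $W^{(\ell)}_{m,c',c}$ is a copy of a
centered random variable $W^{(\ell)}$. Moreover,
\begin{equation}\label{eq:moments}
\E|W^{(\ell)}|^{p_\ell}<\infty\quad(\ell=0,\dots,L),
\qquad\text{where}\qquad
p_\ell:=2r_{\ell+1}\ \text{ for }\ell<L,\qquad p_L:=2 .
\end{equation}
We denote the variance of $W^{(\ell)}$ by $\mf_2^{(\ell)}$.
\end{assumption}

\subsection{Functional convergence under optimal moments}

The limit is described by the usual recursion. Let $\CU^{(1)}:=h^{(1)}_1$ and,
for $\ell=1,\dots,L$, let $\CU^{(\ell+1)}$ be a centered
$\RE^{N_{\ell+1}}$-valued Gaussian process with covariance kernel
\begin{equation}\label{eq:kernel}
\CK^{(\ell+1)}(\bx,\by):=\frac{\mf^{(\ell)}_2}{M_\ell}\sum_{m\in\CM_\ell}
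\E\Bigl[T^{(\ell)}_m\bigl(\CU^{(\ell)}(\bx)\bigr)\,
T^{(\ell)}_m\bigl(\CU^{(\ell)}(\by)\bigr)^\top\Bigr].
\end{equation}
We say that \emph{Gaussian equivalence holds at layer $\ell$} if $\CU^{(\ell)}$
is well defined and has a continuous version, and if, for every fixed $C^*$
(with $C^*=C_{L+1}$ when $\ell=L+1$), the process
$(h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*})$ converges in law in
$\CC(\CX,\RE^{C^*\times N_\ell})$ to a vector of $C^*$ independent copies of
$\CU^{(\ell)}$.

\begin{theorem}[Gaussian equivalence under optimal moments]\label{thm:main}
Under Assumptions~\ref{A:widths}, \ref{A:lip} and \ref{A:weights}, Gaussian
equivalence holds at every layer $\ell=2,\dots,L+1$.
\end{theorem}

The hypotheses of the main theorem of \cite{BD} imply ours with $r_\ell=r$.
For ReLU or sigmoidal activations with max or average pooling one has
$r_\ell=1$, and \eqref{eq:moments} only asks for finite variances. For the
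squared ReLU, four moments suffice at every depth. The next result shows that
\eqref{eq:moments} characterizes the weight distributions for which the
conclusion holds for all admissible operators and widths.

\begin{theorem}[Necessity of the moment assumptions]\label{thm:necessity}
Let $r_1,\dots,r_L\ge1$, and let $W^{(0)},\dots,W^{(L)}$ be any centered
non-constant random variables for which \eqref{eq:moments} fails. Consider the
network with independent weights having these laws, $C_0=N_\ell=M_\ell=1$,
$\CX=\{1\}$, $T^{(0)}(z)=z$, and $T^{(\ell)}(z)=|z|^{r_\ell}$ for $\ell\ge1$.
There are widths satisfying Assumption~\ref{A:widths} for which
$|h^{(L+1)}_1(1)|\to\infty$ in probability.
\end{theorem}

The widths in Theorem~\ref{thm:necessity} may grow at very different rates. We
make no claim of necessity for prescribed, for instance proportional, widths.

\subsection{Functional convergence on general input spaces}

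By a \emph{general first layer} we mean the following setting. The input space
$(\CX,d)$ is any compact metric space, and $h^{(1)}_1,h^{(1)}_2,\dots$ are
i.i.d.\ random elements of $\CC(\CX,\RE^{N_1})$, independent of the weights of
layers $1,\dots,L$. The recursion \eqref{eq:network} and
Assumptions~\ref{A:lip} and \ref{A:weights} are then imposed only for
$\ell\ge1$. This includes the model above, as well as inputs lying in a
function space.

In this generality the central limit theorem can fail already for $h^{(2)}$,
which is a normalized sum of i.i.d.\ random functions. It turns out that depth
creates no further obstruction. Here and below, $(\eps_c)$ are independent
symmetric signs, independent of everything else.

\begin{theorem}[From one hidden layer to every depth]\label{thm:transfer}
Consider a general first layer and $L\ge2$. Let Assumptions~\ref{A:lip} and
\ref{A:weights} hold, with $\mf_2^{(1)}>0$ and $p_1>2$. The following are
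equivalent.
\begin{itemize}
\item[\rm(a)] For every $m\in\CM_1$, the sequence
$k^{-1/2}\sum_{c=1}^k\eps_c\,T^{(1)}_m\circ h^{(1)}_c$, $k\ge1$, is tight in
$\CC(\CX,\RE^{N_2})$.
\item[\rm(b)] Gaussian equivalence holds at layer $2$ when $C_1(n)=n$.
\item[\rm(c)] Gaussian equivalence holds at every layer $\ell=2,\dots,L+1$,
for all widths satisfying Assumption~\ref{A:widths}.
\end{itemize}
\end{theorem}

Condition (a) involves neither the laws of $W^{(1)},\dots,W^{(L)}$ nor the
operators of the later layers. The requirement $p_1>2$ is automatic when
$r_2>1$. Since $r_2$ can always be increased, for Lipschitz operators it asks
for a moment of some order larger than two for $W^{(1)}$, while finite variance
remains sufficient in the other layers. This requirement cannot be removed.

\begin{proposition}\label{prop:counter}
Let $L=2$, $N_\ell=M_\ell=1$ and $T^{(1)}(z)=T^{(2)}(z)=z$. There are a bounded
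general first layer and symmetric weights with finite positive variances for
which {\rm(a)} and {\rm(b)} hold, while $\|h^{(3)}_1\|_\infty\to\infty$ in
probability for some widths satisfying Assumption~\ref{A:widths}.
\end{proposition}

It can be removed when the first layer has sub-Gaussian increments. Set
$\|\xi\|_{\psi_2}:=\inf\{s>0:\E e^{\xi^2/s^2}\le2\}$.

\begin{theorem}[Sub-Gaussian first layer]\label{thm:subg}
Consider a general first layer, and let Assumptions~\ref{A:widths},
\ref{A:lip} and \ref{A:weights} hold. Suppose that
$\E\|h^{(1)}_1\|_\infty^{2r_1}<\infty$ and that, for some real centered Gaussian
process $G$ with continuous paths,
\[
\bigl\|h^{(1)}_{1,i}(\bx)-h^{(1)}_{1,i}(\by)\bigr\|_{\psi_2}
\le\|G(\bx)-G(\by)\|_{L^2},\qquad \bx,\by\in\CX,\quad i\le N_1 .
\]
Then Gaussian equivalence holds at every layer $\ell=2,\dots,L+1$.
\end{theorem}

This applies whenever $h^{(1)}_1$ is a centered Gaussian process with continuous
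paths: take for $G$ a multiple of the sum of independent copies of its
coordinates. For instance, $\CX$ may be any compact subset of a Hilbert space
on which the isonormal process has a continuous version. That condition is
needed even to define the Gaussian first layer as a random continuous function.

\subsection{Finite-dimensional convergence}

At finitely many inputs, \eqref{eq:lip} can be replaced by the growth bound
that it implies.

\begin{theorem}[Finite-dimensional convergence]\label{thm:fd}
Let Assumptions~\ref{A:widths} and \ref{A:weights} hold. Suppose that all the
operators are continuous and that
$\|T^{(\ell)}_m(z)\|\le A(1+\|z\|)^{r_\ell}$ for $\ell=1,\dots,L$. In the case
of a general first layer, suppose also that
\begin{equation}\label{eq:L2}
\E\bigl\|T^{(1)}_m\bigl(h^{(1)}_1(\bx)\bigr)\bigr\|^2<\infty,
\qquad \bx\in\CX,\quad m\in\CM_1 .
\end{equation}
Then, for $\ell=2,\dots,L+1$ and $C^*$ as above, the finite-dimensional
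distributions of $(h^{(\ell)}_1,\dots,h^{(\ell)}_{C^*})$ converge to those of
$C^*$ independent copies of $\CU^{(\ell)}$.
\end{theorem}

\begin{remark}[Comparison with earlier results]
The finite-dimensional theorem of \cite{BD} requires moments of order
$qr^{L-\ell}$ with $q>2$, and the main result of \cite{GolikovYang} requires
moments of all orders. So does the functional theorem of \cite{Hanin}. For
fully connected networks with Lipschitz activation, \cite{BGRS} gives
Wasserstein bounds for the supremum norm on a sphere. These need moments of
order larger than twice its dimension, together with a separation of the
widths. The finite-dimensional rates of \cite{Celli} for Lipschitz activations
assume, in general, a number of moments exponential in $L$. Unlike
\cite{BGRS,Celli,GKR}, we do not obtain rates. For $L=1$ and Lipschitz
$T^{(0)}_m$, Theorem~\ref{thm:main} follows from the Jain--Marcus theorem
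\cite{JM}; our contribution concerns $L\ge2$.
\end{remark}

\begin{remark}[Origin of the methods]
Combining a conditional central limit theorem with a law of large numbers for
the conditional covariance is the scheme of \cite{Hanin,BD}. Removing one layer
at a time is standard in bounds for Rademacher complexities \cite{BM}.
Lemma~\ref{lem:comparison} is a variant of the Gaussian comparison argument
showing that Lipschitz maps preserve Donsker classes
\cite[Section~2.10]{vdVW}. Inequality \eqref{eq:L21} is the classical
multiplier inequality \cite[Section~2.9]{vdVW}, and its sharpness, proved in
\cite{LT86}, suggested Proposition~\ref{prop:counter}. Multipliers that depend
on the sample were studied by chaining in \cite{Mendelson}. In
Proposition~\ref{prop:multiplier} both the multipliers and the sample may be
heavy-tailed, and their product may have only two moments.
\end{remark}

\section{Proofs}
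\label{sec:proofs}

Subsection~\ref{sec:ineq} contains the inequalities that handle a single layer.
They are iterated in Subsection~\ref{sec:prop} to propagate tightness. The limit
is identified in Subsection~\ref{sec:fd}, the functional theorems are deduced
in Subsection~\ref{sec:functional}, and the counterexamples are built in
Subsection~\ref{sec:sharp}.

We take the weights from infinite arrays, so that all the networks are defined
on one probability space. Let $\CF_0$ be trivial and, for $\ell\ge1$, let
$\CF_\ell$ be generated by $(h^{(1)}_c)_{c\ge1}$ and by the weights of layers
$1,\dots,\ell-1$. For $j=(m,c')\in J_\ell:=\CM_\ell\times\{1,\dots,C_\ell\}$,
define the $\CF_\ell$-measurable \emph{features}
\begin{equation}\label{eq:features}
f^{(\ell)}_j:=\frac{T^{(\ell)}_m\circ h^{(\ell)}_{c'}}{\sqrt{M_\ell C_\ell}},
\qquad\text{so that}\qquad
h^{(\ell+1)}_c=\sum_{j\in J_\ell}W^{(\ell)}_{j,c}f^{(\ell)}_j .
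\end{equation}
Given $\CF_\ell$, the channels $h^{(\ell+1)}_c$ are i.i.d. Let $\CV_p$ be the
set of symmetric laws $\nu$ on $\RE$ with $\int|v|^p\,\nu(dv)\le1$. For
$\delta\in(0,1]$ and $f\in\CC(\CX,\RE^N)$, set
\[
\omega_\delta(f):=\sup_{d(\bx,\by)\le\delta}\|f(\bx)-f(\by)\|,
\qquad
\nd f:=\omega_\delta(f)+\delta\|f\|_\infty .
\]
Then $\nd\cdot$ is a norm, and $\delta\|f\|_\infty\le\nd f\le3\|f\|_\infty$.
The letter $K$ denotes finite constants, which may change from line to line but
never depend on the widths, on $\delta$, or on a law $\nu\in\CV_p$.

We say that a family $(\xi_\alpha(\delta))_\alpha$ of non-negative random
variables \emph{vanishes} if
\[
\lim_{\delta\to0}\ \sup_\alpha\PP(\xi_\alpha(\delta)>t)=0
\qquad\text{for every }t>0 .
\]
By the Arzel\`a--Ascoli theorem, a family $(Z_\alpha)$ is tight in
$\CC(\CX,\RE^N)$ if and only if $\nd{Z_\alpha}$ vanishes. Vanishing is preserved
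by finite sums, by positive powers, and by multiplication by a family that is
bounded in probability. By the conditional Markov inequality, a family vanishes
whenever its conditional expectations, with respect to any $\sigma$-fields, do.

\subsection{Comparison and multiplier inequalities}\label{sec:ineq}

We first state the classical results that we use.

\begin{proposition}\label{prop:classical}
The following statements hold, with absolute constants $K$ in {\rm(i)} and
{\rm(iv)}.
\begin{itemize}
\item[\rm(i)] {\rm(Hoeffding; \cite[Proposition~2.6.1]{Ver}.)} If $\xi_j$ are
independent centered real random variables, then
$\|\sum_j\xi_j\|_{\psi_2}^2\le K\sum_j\|\xi_j\|_{\psi_2}^2$.
\item[\rm(ii)] {\rm(Equivalence of moments; \cite[Corollary~3.2 and
Theorem~4.7]{LT}.)} If $Z$ is a centered Gaussian vector or a Rademacher sum in
a separable Banach space, then $\E\|Z\|^a\le K_a(\E\|Z\|)^a<\infty$ for all
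$a\ge1$, where $K_a$ depends only on $a$.
\item[\rm(iii)] {\rm(Hoffmann-J\o rgensen; \cite[Proposition~6.8]{LT}.)} Let
$Z=\sum_jX_j$ be a finite sum of independent symmetric vectors in a separable
Banach space, with finite moments of order $p\ge1$. If
$\PP(\|Z\|>t)\le(8\cdot3^p)^{-1}$, then
$\E\|Z\|^p\le2\cdot3^p\,(t^p+\E\max_j\|X_j\|^p)$.
\item[\rm(iv)] {\rm(Talagrand \cite{Tal}; combine \cite[Theorems~8.5.5
and~8.6.1]{Ver}.)} Let $X$ and $G$ be continuous real processes on a compact
metric space, with $G$ centered Gaussian and
$\|X_s-X_t\|_{\psi_2}\le\|G_s-G_t\|_{L^2}$ for all $s,t$. Then
$\E\sup_{s,t}|X_s-X_t|\le K\,\E\sup_tG_t$. If also
$\|X_s-X_t\|_{\psi_2}\le\sigma$ for all $s,t$, then
\[
\PP\Bigl(\sup_{s,t}|X_s-X_t|>K\bigl(\E\sup_tG_t+u\sigma\bigr)\Bigr)
\le2e^{-u^2},\qquad u\ge0 .
\]
\item[\rm(v)] {\rm(\cite[Section~10.1]{LT}.)} Let $X_c$ be i.i.d.\ symmetric
random elements of $\CC(\CX,\RE^N)$ such that $S_k=k^{-1/2}\sum_{c\le k}X_c$,
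$k\ge1$, is tight. Then $\E\|X_1(\bx)\|^2<\infty$ for every $\bx$,
$t^2\,\PP(\|X_1\|_\infty>t)\to0$ as $t\to\infty$, and
$\sup_k\E\|S_k\|_\infty^{3/2}<\infty$.
\end{itemize}
\end{proposition}

The first lemma passes tightness from conditionally Gaussian processes to the
processes that they dominate.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $R_\alpha,G_\alpha$ be random elements of $\CC(\CX,\RE)$ and let
$\CG_\alpha$ be $\sigma$-fields. Suppose that, under the conditional law given
$\CG_\alpha$, the process $G_\alpha$ is centered Gaussian and
\[
\|R_\alpha(\bx)-R_\alpha(\by)\|_{\psi_2}
\le\|G_\alpha(\bx)-G_\alpha(\by)\|_{L^2},\qquad\bx,\by\in\CX .
\]
If $(G_\alpha)$ is tight and $(R_\alpha(\bx_0))$ is bounded in probability for
some $\bx_0\in\CX$, then $(R_\alpha)$ is tight.
\end{lemma}

\begin{proof}
Set $w_\alpha(\delta):=\E[\nd{G_\alpha}\mid\CG_\alpha]$. By
Proposition~\ref{prop:classical}(ii) and the Paley--Zygmund inequality, the
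event $\{\nd{G_\alpha}\ge w_\alpha(\delta)/2\}$ has conditional probability at
least $1/K$. Hence $\PP(w_\alpha(\delta)>2t)\le K\,\PP(\nd{G_\alpha}>t)$, and
$w_\alpha(\delta)$ vanishes.

We now work under the conditional law and omit $\alpha$. Let
$0<\delta\le\theta\le1/2$, let $\bx_1,\dots,\bx_{N(\theta)}$ be a $\theta$-net
of $\CX$, and consider the compact sets
\[
S_k:=\{(\bx,\by):d(\bx,\bx_k)\le\theta,\ d(\bx,\by)\le\delta\}.
\]
Let $G'$ be an independent copy of $G$, and define on $S_k$
\[
X_{(\bx,\by)}:=R(\bx)-R(\by),\qquad
\widetilde G_{(\bx,\by)}:=\sqrt2\,\bigl(G(\bx)-G(\bx_k)+G'(\by)-G'(\bx_k)\bigr).
\]
For $s,t\in S_k$, two applications of the triangle inequality give
\[
\|X_s-X_t\|_{\psi_2}\le\|\widetilde G_s-\widetilde G_t\|_{L^2},
\qquad
\|X_s-X_t\|_{\psi_2}\le2\sup_{d(\bx,\by)\le\delta}\|G(\bx)-G(\by)\|_{L^2}
\le Kw(\delta).
\]
Moreover $\E\sup_{S_k}\widetilde G\le2\sqrt2\,w(2\theta)$ and
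$X_{(\bx_k,\bx_k)}=0$. Since $\omega_\delta(R)=\max_k\sup_{S_k}|X|$,
Proposition~\ref{prop:classical}(iv) and a union bound yield
\[
\PP\bigl(\omega_\delta(R)>K(w(2\theta)+u\,w(\delta))\bigr)
\le2N(\theta)e^{-u^2},\qquad u\ge0 .
\]
Integrating this bound and restoring the notation, we obtain
\[
\E[\omega_\delta(R_\alpha)\mid\CG_\alpha]
\le K\Bigl(w_\alpha(2\theta)+\sqrt{\log(2N(\theta))}\;w_\alpha(\delta)\Bigr),
\]
with $K$ absolute. Choosing first $\theta$ and then $\delta$ small, we see that
$\omega_\delta(R_\alpha)$ vanishes. Finally,
Proposition~\ref{prop:classical}(iv) gives
$\E[\|R_\alpha-R_\alpha(\bx_0)\|_\infty\mid\CG_\alpha]\le Kw_\alpha(\delta)/\delta$
for every $\delta$. Thus $\|R_\alpha\|_\infty$ is bounded in probability.
\end{proof}

The Lipschitz constant of an operator on the range of a channel depends on that
channel. We shall freeze it by conditioning on its order of magnitude, and the
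next lemma measures the cost of doing so.

\begin{lemma}[Conditioning on a level]\label{lem:level}
Let $\kappa$ be a random variable with values in $\{1,2,\dots\}$. Set
$\pi(k):=\PP(\kappa=k)$ and $\lambda:=\log_2(2/\pi(\kappa))$. Then
$\E\lambda^a\le K_a(\E\kappa^2)^{1/2}$ for all $a\ge1$. Moreover, for every real
random variable $\xi$, the $\psi_2$ norm of $\xi$ under the conditional law
given $\kappa$ is at most $\sqrt\lambda\,\|\xi\|_{\psi_2}$.
\end{lemma}

\begin{proof}
Since $t\,(\log_2(2/t))^a\le K_a\sqrt t$ on $(0,1]$, the Cauchy--Schwarz
inequality gives
\[
\E\lambda^a\le K_a\sum_k\sqrt{\pi(k)}
\le K_a(\E\kappa^2)^{1/2}\Bigl(\sum_kk^{-2}\Bigr)^{1/2}.
\]
If $s>\|\xi\|_{\psi_2}$, then
$\E[e^{\xi^2/s^2}\mid\kappa]\le2/\pi(\kappa)=2^\lambda$. As $\lambda\ge1$,
Jensen's inequality gives $\E[e^{\xi^2/(\lambda s^2)}\mid\kappa]\le2$.
\end{proof}

The following inequality is the central step of the proof.

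\begin{proposition}[Dependent multipliers]\label{prop:multiplier}
Let $r\ge1$ and $p=2r$. Let $(f_j)_{j\in J}$ be a finite deterministic family
in $\CC(\CX,\RE^N)$, and let $W_{j,c}$, $j\in J$, $c\le C$, be i.i.d.\ copies of
a centered $W\in L^p$. Set
\[
h_c:=\sum_{j\in J}W_{j,c}f_j,\qquad
\Lambda_c:=(1+\|h_c\|_\infty)^{r-1},\qquad
H:=\bigl(\E(1+\|h_1\|_\infty)^p\bigr)^{1/p}.
\]
For every unit vector $u\in\RE^C$ there is a law $\nu_u\in\CV_p$ such that, if
$(V_j)$ are i.i.d.\ with law $\nu_u$, then
\begin{equation}\label{eq:multiplier}
\E\Nd{\sum_{c=1}^C\eps_cu_c\Lambda_ch_c}
\le KH^{r-1}\Bigl(\E\Nd{\sum_{j\in J}V_jf_j}^2\Bigr)^{1/2},
\qquad\delta\in(0,1].
\end{equation}
The constant $K$ depends only on $r$ and the law of $W$. The law $\nu_u$
depends only on these and, measurably, on $u$.
\end{proposition}

\begin{proof}
Let $(W'_{j,c})$ be an independent copy of $(W_{j,c})$, define $h'_c$
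accordingly, and set $S_{j,c}:=W_{j,c}+W'_{j,c}$ and
$D_{j,c}:=W_{j,c}-W'_{j,c}$. The $h'_c$ are centered and independent of the
$W_{j,c}$ and $\eps_c$. By Jensen's inequality, the left-hand side of
\eqref{eq:multiplier} is therefore at most
\[
I:=\E\Nd{\sum_c\eps_cu_c\Lambda_c(h_c-h'_c)} .
\]
If $r=1$, then $\Lambda_c=1$ and the signs can be dropped by symmetry. Thus
$I=\E\nd{\sum_j(\sum_cu_cD_{j,c})f_j}$. The coefficients are i.i.d., symmetric,
and of variance $2\E W^2$, and dividing them by a constant proves the claim.
From now on let $r>1$ and $r':=r/(r-1)$.

\emph{Step 1: freezing the multipliers.}
Let $(\eta_{j,c})$ be further independent signs. Exchanging $W_{j,c}$ and
$W'_{j,c}$ shows that the arrays $(S_{j,c},D_{j,c})$ and
$(S_{j,c},\eta_{j,c}D_{j,c})$ have the same law. In computing $I$ we may
therefore take
\[
h_c=\frac{a_c+b_c}2,\quad h'_c=\frac{a_c-b_c}2,\qquad\text{where}\quad
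a_c:=\sum_jS_{j,c}f_j,\quad b_c:=\sum_j\eta_{j,c}D_{j,c}f_j .
\]
Let $\CG$ be generated by the $S_{j,c}$ and $D_{j,c}$, and define
\[
B_c:=1+\|a_c\|_\infty+\E[\|b_c\|_\infty\mid\CG],\qquad
\kappa_c:=\Bigl\lceil\frac{1+\|h_c\|_\infty}{B_c}\Bigr\rceil .
\]
Then $\|B_c\|_{L^p}\le5H$ and $\Lambda_c\le(\kappa_cB_c)^{r-1}$. Since
$\kappa_c\le2+\|b_c\|_\infty/B_c$, Proposition~\ref{prop:classical}(ii) gives
$\E[\kappa_c^a\mid\CG]\le K_a$ for all $a\ge1$. Let $\lambda_c$ be the variable
that Lemma~\ref{lem:level} associates with $\kappa_c$ under the conditional law
given $\CG$. Then also $\E[\lambda_c^a\mid\CG]\le K_a$ for all $a\ge1$. Hence
$Q_c:=\lambda_c(\kappa_cB_c)^{2r-2}$ satisfies
\begin{equation}\label{eq:Q}
\E Q_c^{r'}
=\E\Bigl[B_c^{2r}\,\E\bigl[\lambda_c^{r'}\kappa_c^{2r}\mid\CG\bigr]\Bigr]
\le KH^{2r}.
\end{equation}

\emph{Step 2: a diagonal sub-Gaussian bound.}
We have $I=\E\nd{\sum_j\xi_jf_j}$, where
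$\xi_j:=\sum_c\eps_cu_c\Lambda_c\eta_{j,c}D_{j,c}$. Let $\CG'$ be generated by
$\CG$ and $\kappa_1,\dots,\kappa_C$. Given $\CG$, both $\kappa_c$ and
$\Lambda_c$ are functions of the column $(\eta_{j,c})_j$ alone. The columns
therefore remain independent given $\CG'$, each being conditioned only on its
own level $\kappa_c$. Consequently, for $t\in\RE^J$,
\[
\langle\xi,t\rangle=\sum_c\eps_cu_c\Lambda_c\sum_j\eta_{j,c}D_{j,c}t_j
\]
is, given $\CG'$, a sum over $c$ of independent symmetric variables. Apply
Proposition~\ref{prop:classical}(i) to the inner sum given $\CG$, then
Lemma~\ref{lem:level}, and then Proposition~\ref{prop:classical}(i) to the outer
sum. Under the conditional law given $\CG'$, this gives
\begin{equation}\label{eq:diagonal}
\|\langle\xi,t\rangle\|_{\psi_2}^2
\le K\sum_jt_j^2\sum_cu_c^2Q_cD_{j,c}^2
\le K\,\Xi^2\sum_j\zeta_j^2t_j^2 ,
\end{equation}
where the last step is H\"older's inequality, with
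\[
\Xi:=\Bigl(\sum_cu_c^2Q_c^{r'}\Bigr)^{1/(2r')},\qquad
\zeta_j:=\Bigl(\sum_cu_c^2|D_{j,c}|^{p}\Bigr)^{1/p}.
\]
These variables are $\CG'$-measurable. Since $\sum_cu_c^2=1$, Jensen's
inequality and \eqref{eq:Q} give $\E\,\Xi^2\le KH^{2r-2}$. The $\zeta_j$ are
i.i.d., with $\E\zeta_j^p\le2^p\,\E|W|^p$.

\emph{Step 3: Gaussian comparison.}
The seminorm $y\mapsto\nd{\sum_jy_jf_j}$ on $\RE^J$ has the form
$\max_{t\in S}\langle y,t\rangle$ for a compact set $S$ containing $0$. Let
$(g_j)$ be independent standard Gaussian variables, independent of everything
else. By \eqref{eq:diagonal} and Proposition~\ref{prop:classical}(iv),
\[
\E\Bigl[\Nd{\sum_j\xi_jf_j}\Bigm|\CG'\Bigr]
\le K\,\Xi\;\E\Bigl[\Nd{\sum_jg_j\zeta_jf_j}\Bigm|\CG'\Bigr].
\]
The Cauchy--Schwarz inequality now gives
$I\le KH^{r-1}(\E\nd{\sum_jg_j\zeta_jf_j}^2)^{1/2}$. The variables $g_j\zeta_j$
are i.i.d., symmetric, and bounded in $L^p$ uniformly in $u$ and $C$. We take
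for $\nu_u$ their law after division by a suitable constant.
\end{proof}

\subsection{Propagation of tightness}\label{sec:prop}

Assumptions~\ref{A:lip} and \ref{A:weights} are in force in this subsection.
For $\nu\in\CV_{p_\ell}$, let $(V_j)$ be i.i.d.\ with law $\nu$ and independent
of the network, and set
\[
Z^{(\ell)}_{n,\nu}:=\sum_{j\in J_\ell}V_jf^{(\ell)}_j,\qquad
\Theta^{(\ell)}_{n,\nu}(\delta):=
\Bigl(\E\bigl[\nd{Z^{(\ell)}_{n,\nu}}^{p_\ell}\mid\CF_\ell\bigr]\Bigr)^{1/p_\ell}.
\]
Our induction hypothesis is
\[
(\mathrm P_\ell)\qquad
\text{the family }\Theta^{(\ell)}_{n,\nu}(\delta),\text{ indexed by }
n\ge1\text{ and }\nu\in\CV_{p_\ell},\text{ vanishes.}
\]

\begin{lemma}\label{lem:P}
{\rm(i)} If $(Z^{(\ell)}_{n,\nu})_{n\ge1,\,\nu\in\CV_{p_\ell}}$ is tight and
$\sum_{j\in J_\ell}\nd{f^{(\ell)}_j}^{p_\ell}$ vanishes, then
$(\mathrm P_\ell)$ holds.

{\rm(ii)} If $(\mathrm P_\ell)$ holds, then
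$\E[\nd{h^{(\ell+1)}_1}^{p_\ell}\mid\CF_\ell]$ vanishes. In particular,
$(h^{(\ell+1)}_1)_{n\ge1}$ is tight.
\end{lemma}

\begin{proof}
Write $p=p_\ell$ and $Z=Z^{(\ell)}_{n,\nu}$, and fix $t>0$. By Markov's
inequality, $\PP(\nd Z>t\mid\CF_\ell)\le(8\cdot3^p)^{-1}$ outside an event of
probability at most $8\cdot3^p\,\PP(\nd Z>t)$. This probability tends to zero
with $\delta$, uniformly in $n$ and $\nu$. Outside that event,
Proposition~\ref{prop:classical}(iii) gives
\[
\Theta^{(\ell)}_{n,\nu}(\delta)^p
\le2\cdot3^p\Bigl(t^p+\sum_j\nd{f^{(\ell)}_j}^p\Bigr).
\]
Since $t$ is arbitrary, (i) follows.

For (ii), let $D$ be the difference of two independent copies of $W^{(\ell)}$,
and let $\nu_*\in\CV_p$ be the law of $D/(1+\|D\|_{L^p})$. The weights are
centered, so \eqref{eq:features} and Jensen's inequality give
$\E[\nd{h^{(\ell+1)}_1}^p\mid\CF_\ell]\le K\,\Theta^{(\ell)}_{n,\nu_*}(\delta)^p$.
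\end{proof}

\begin{proposition}[Propagation through one layer]\label{prop:step}
Let $0\le\ell\le L-1$, with $\ell\ge1$ in the case of a general first layer.
Then $(\mathrm P_\ell)$ implies $(\mathrm P_{\ell+1})$.
\end{proposition}

\begin{proof}
Write $r=r_{\ell+1}$, $p=p_\ell=2r$, $C=C_{\ell+1}$, $h_c=h^{(\ell+1)}_c$ and
$\Lambda_c=(1+\|h_c\|_\infty)^{r-1}$. Set
\[
\rho_n(\delta):=\bigl(\E[\nd{h_1}^p\mid\CF_\ell]\bigr)^{1/p},\qquad
H_n:=\bigl(\E[(1+\|h_1\|_\infty)^p\mid\CF_\ell]\bigr)^{1/p}.
\]
By Lemma~\ref{lem:P}(ii), $\rho_n(\delta)$ vanishes. Since
$H_n\le1+\rho_n(\delta)/\delta$ for every $\delta$, the sequence $(H_n)$ is
bounded in probability. We verify the two conditions of Lemma~\ref{lem:P}(i) at
layer $\ell+1$. As $p_{\ell+1}\ge2$, it suffices to verify both with
$p_{\ell+1}$ replaced by $2$.

\emph{Step 1: the features.}
By \eqref{eq:lip},
$\nd{T^{(\ell+1)}_m\circ h_c}\le K\Lambda_c(\nd{h_c}+\delta)$. H\"older's
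inequality then gives
\[
\E\Bigl[\sum_{j\in J_{\ell+1}}\nd{f^{(\ell+1)}_j}^2\Bigm|\CF_\ell\Bigr]
\le KH_n^{2r-2}(\rho_n(\delta)+\delta)^2,
\]
and the right-hand side vanishes.

\emph{Step 2: the linearized layer.}
For $\nu\in\CV_2$, let $V_c=\eps_c|V_c|$ be i.i.d.\ with law $\nu$ and
independent of the network. We claim that the family
\[
\Gamma_{n,\nu}:=\frac1{\sqrt C}\sum_{c=1}^CV_c\Lambda_ch_c,
\qquad n\ge1,\quad\nu\in\CV_2,
\]
is tight. Let $v:=(|V_c|/\sqrt C)_{c\le C}$, so that $\E\|v\|^2\le1$, and let
$u:=v/\|v\|$ (any fixed unit vector if $v=0$).
Proposition~\ref{prop:multiplier}, applied conditionally on $\CF_\ell$ and $v$,
gives
\[
\E\bigl[\nd{\Gamma_{n,\nu}}\mid\CF_\ell,v\bigr]
\le K\,\|v\|\,H_n^{r-1}\,\Theta^{(\ell)}_{n,\nu_u}(\delta).
\]
The law $\nu_u$ is a function of $v$ alone, and $v$ is independent of
$\CF_\ell$. By Fubini's theorem,
\[
\PP\bigl(\Theta^{(\ell)}_{n,\nu_u}(\delta)>t\bigr)
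\le\sup_{\nu'\in\CV_p}\PP\bigl(\Theta^{(\ell)}_{n,\nu'}(\delta)>t\bigr).
\]
Hence $(\mathrm P_\ell)$ implies that $\nd{\Gamma_{n,\nu}}$ vanishes, which
proves the claim.

\emph{Step 3: the nonlinear layer.}
Up to the factor $M_{\ell+1}^{-1/2}$, each coordinate of $Z^{(\ell+1)}_{n,\nu}$
is a sum of $M_{\ell+1}$ processes of the form
\begin{equation}\label{eq:R}
R_{n,\nu}:=\frac1{\sqrt C}\sum_{c=1}^C\eps_c|V_c|\;\tau\circ h_c,
\qquad\tau=T^{(i,\ell+1)}_m .
\end{equation}
It remains to prove that these are tight for $n\ge1$ and $\nu\in\CV_2$. Let
$\CG$ be generated by $\CF_{\ell+1}$ and the $|V_c|$. Under the conditional law
given $\CG$, Proposition~\ref{prop:classical}(i) and \eqref{eq:lip} yield
\[
\|R_{n,\nu}(\bx)-R_{n,\nu}(\by)\|_{\psi_2}^2
\le\frac{K^2}C\sum_cV_c^2\Lambda_c^2\|h_c(\bx)-h_c(\by)\|^2
=\|G_{n,\nu}(\bx)-G_{n,\nu}(\by)\|_{L^2}^2,
\]
where, for new independent standard Gaussian variables $g_{c,i'}$,
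\[
G_{n,\nu}:=K\sum_{i'=1}^{N_{\ell+1}}\frac1{\sqrt C}
\sum_{c=1}^Cg_{c,i'}|V_c|\Lambda_ch_{c,i'} .
\]
The law $\nu'$ of $g_{1,1}|V_1|$ belongs to $\CV_2$, and the term of index $i'$
is distributed as a coordinate of $\Gamma_{n,\nu'}$. Thus $(G_{n,\nu})$ is tight
by Step~2. Moreover $\E[R_{n,\nu}(\bx_0)^2\mid\CF_\ell]\le KH_n^{2r}$ for any
$\bx_0\in\CX$, so $R_{n,\nu}(\bx_0)$ is bounded in probability.
Lemma~\ref{lem:comparison} shows that $(R_{n,\nu})$ is tight.
\end{proof}

\subsection{Conditional Lindeberg theorem and finite-dimensional convergence}
\label{sec:fd}

At the critical exponents there is no spare moment for a Lyapunov condition.
We use conditional uniform integrability instead, through two elementary
lemmas.

\begin{lemma}\label{lem:lindeberg}
Let $(W_j)$ be i.i.d.\ and centered, with variance $\mf_2$ and $W_1\in L^p$,
$p\ge2$. Let $(\phi_{n,j})_j$ be finite deterministic families in $\RE^D$ with
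$\sum_j\phi_{n,j}\phi_{n,j}^\top\to\Sigma$ and $\max_j\|\phi_{n,j}\|\to0$. Then
$S_n:=\sum_jW_j\phi_{n,j}$ converges in law to $\CN(0,\mf_2\Sigma)$, and
$(\|S_n\|^p)_n$ is uniformly integrable.
\end{lemma}

\begin{proof}
The sums $\sum_j\|\phi_{n,j}\|^2$ are bounded. For $t>0$,
\[
\sum_j\E\bigl[\|W_j\phi_{n,j}\|^2;\,\|W_j\phi_{n,j}\|>t\bigr]
\le\E\Bigl[W_1^2;\,|W_1|\max_j\|\phi_{n,j}\|>t\Bigr]\sum_j\|\phi_{n,j}\|^2
\longrightarrow0,
\]
so Lindeberg's theorem applies. Next, symmetrization and the inequalities of
Khintchine and Minkowski give
\[
\Bigl(\E\Bigl\|\sum_j\xi_j\phi_{n,j}\Bigr\|^a\Bigr)^{1/a}
\le K_a\|\xi_1\|_{L^a}\Bigl(\sum_j\|\phi_{n,j}\|^2\Bigr)^{1/2}
\]
for i.i.d.\ centered $\xi_j$ and $a\ge2$. Split $W_j$ into a bounded centered
part and a centered part with arbitrarily small $L^p$ norm. Then $S_n$ is the
sum of a sequence bounded in $L^{p+1}$ and a sequence whose $L^p$ norms are
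uniformly as small as we please. This gives uniform integrability.
\end{proof}

\begin{lemma}\label{lem:lln}
For each $n$, let $Y_{n,1},\dots,Y_{n,k_n}$ be i.i.d.\ vectors in $\RE^D$, where
$k_n\to\infty$. Suppose that $Y_{n,1}$ converges in law to $Y$ and that
$(\|Y_{n,1}\|^2)_n$ is uniformly integrable. Then, in probability,
\[
\frac1{k_n}\sum_cY_{n,c}Y_{n,c}^\top\longrightarrow\E[YY^\top],\qquad
\frac1{\sqrt{k_n}}\max_c\|Y_{n,c}\|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Uniform integrability gives $\E[Y_{n,1}Y_{n,1}^\top]\to\E[YY^\top]$. The part of
the average coming from $\|Y_{n,c}\|\le R$ has entries of variance at most
$R^4/k_n$, and the remaining part is uniformly small in $L^1$ when $R$ is large.
This proves the first limit. For the second, note that
\[
\PP\Bigl(\max_c\|Y_{n,c}\|>t\sqrt{k_n}\Bigr)
\le t^{-2}\,\E\bigl[\|Y_{n,1}\|^2;\,\|Y_{n,1}\|>t\sqrt{k_n}\bigr]
\longrightarrow0 .\qedhere
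\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fd}]
For the first layer given by \eqref{eq:network}, condition \eqref{eq:L2}
follows from $W^{(0)}\in L^{2r_1}$. In both settings, \eqref{eq:L2} and the
growth bound show that all the kernels \eqref{eq:kernel} are finite. Fix
$\bx_1,\dots,\bx_P\in\CX$ and set
\[
U^{(\ell)}_c:=\bigl(h^{(\ell)}_c(\bx_\mu)\bigr)_{\mu\le P},\qquad
U^{(\ell)}_\infty:=\bigl(\CU^{(\ell)}(\bx_\mu)\bigr)_{\mu\le P},\qquad
\phi^{(\ell)}_j:=\bigl(f^{(\ell)}_j(\bx_\mu)\bigr)_{\mu\le P},
\]
viewed as column vectors. Let $\Phi^{(\ell)}_m$ be the map that applies
$T^{(\ell)}_m$ to each of the $P$ blocks. We prove by induction on
$\ell=1,\dots,L$ that, in probability,
\begin{equation}\label{eq:indFD}
\sum_{j\in J_\ell}\phi^{(\ell)}_j(\phi^{(\ell)}_j)^\top\longrightarrow
\Sigma^{(\ell)}:=\frac1{M_\ell}\sum_{m}
\E\bigl[\Phi^{(\ell)}_m(U^{(\ell)}_\infty)\Phi^{(\ell)}_m(U^{(\ell)}_\infty)^\top\bigr],
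\qquad\max_j\|\phi^{(\ell)}_j\|\longrightarrow0 .
\end{equation}
By \eqref{eq:kernel}, $\mf_2^{(\ell)}\Sigma^{(\ell)}$ is the covariance matrix
of $U^{(\ell+1)}_\infty$. For $\ell=1$, \eqref{eq:indFD} follows from
\eqref{eq:L2} and Lemma~\ref{lem:lln}.

Assume \eqref{eq:indFD} at layer $\ell$. Every subsequence has a further
subsequence along which \eqref{eq:indFD} holds almost surely, and it suffices to
argue along the latter. Given $\CF_\ell$, the vectors
$U^{(\ell+1)}_c=\sum_jW^{(\ell)}_{j,c}\phi^{(\ell)}_j$ are i.i.d. By
Lemma~\ref{lem:lindeberg}, almost surely their conditional law converges to the
law of $U^{(\ell+1)}_\infty$, and $\|U^{(\ell+1)}_1\|^{p_\ell}$ is uniformly
integrable under the conditional laws. The conditional joint law of $C^*$
channels thus converges to the product law. By dominated convergence so does
the unconditional one, which is the assertion of the theorem at layer $\ell+1$.

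If $\ell<L$, the map $\Phi^{(\ell+1)}_m$ is continuous and satisfies
$\|\Phi^{(\ell+1)}_m(z)\|^2\le K(1+\|z\|^{p_\ell})$. Hence, almost surely,
Lemma~\ref{lem:lln} applies to $Y_{n,c}=\Phi^{(\ell+1)}_m(U^{(\ell+1)}_c)$ under
the conditional laws. This gives \eqref{eq:indFD} at layer $\ell+1$ in
conditional probability, and so in probability by dominated convergence.
\end{proof}

We note for later use that the proof of \eqref{eq:indFD} at layer $\ell$ only
requires \eqref{eq:moments} for the layers $0,\dots,\ell-1$.

\subsection{Functional convergence}\label{sec:functional}

The three functional theorems follow from the next lemma.

\begin{lemma}\label{lem:conclusion}
Let Assumptions~\ref{A:widths}, \ref{A:lip} and \ref{A:weights} hold, together
with \eqref{eq:L2} and $(\mathrm P_1)$. Then Gaussian equivalence holds at every
layer $\ell=2,\dots,L+1$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:step} gives $(\mathrm P_\ell)$ for $\ell=1,\dots,L$. By
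Lemma~\ref{lem:P}(ii), each channel of the layers $2,\dots,L+1$ is tight, and
hence so is any fixed finite collection of channels. Theorem~\ref{thm:fd}
identifies the finite-dimensional distributions of every subsequential limit.
These determine a law on the space of continuous functions, so the whole
sequence converges. In particular, $\CU^{(\ell)}$ has a continuous version.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The features $f^{(0)}_j$ are finitely many deterministic continuous functions,
independent of $n$. By Minkowski's inequality,
$\Theta^{(0)}_{n,\nu}(\delta)\le\sum_j\nd{f^{(0)}_j}$, which tends to zero with
$\delta$. Thus $(\mathrm P_0)$ holds, and Proposition~\ref{prop:step} gives
$(\mathrm P_1)$. Since \eqref{eq:L2} holds as well, Lemma~\ref{lem:conclusion}
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Clearly (c) implies (b). For the other implications, observe that in the
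situation of Proposition~\ref{prop:classical}(v), tightness and uniform
integrability give
\begin{equation}\label{eq:L1tight}
\lim_{\delta\to0}\ \sup_k\E\nd{S_k}=0 .
\end{equation}
Fix $m\in\CM_1$, write $F_c:=T^{(1)}_m\circ h^{(1)}_c$, and set
\[
\beta(\delta):=\sup_{k\ge1}\E\Nd{\frac1{\sqrt k}\sum_{c\le k}\eps_cF_c}.
\]

Assume (b). In the definition of $h^{(2)}_1$, replace the weights with mask
index $m$ by independent copies, and subtract the result from $h^{(2)}_1$. A
difference of tight sequences is tight, so $k^{-1/2}\sum_{c\le k}D_cF_c$ is
tight, where $D_c$ is the difference of two independent copies of $W^{(1)}$.
Write $D_c=\eps_c|D_c|$. Jensen's inequality gives
\[
\beta(\delta)\,\E|D_1|\le\sup_k\E\Nd{\frac1{\sqrt k}\sum_{c\le k}D_cF_c}.
\]
Since $\E|D_1|>0$, \eqref{eq:L1tight} shows that $\beta(\delta)\to0$. This
proves (a).

Assume (a). Then $\beta(\delta)\to0$ by \eqref{eq:L1tight}, and \eqref{eq:L2}
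holds by Proposition~\ref{prop:classical}(v). By Lemma~\ref{lem:conclusion}, it
remains to verify the conditions of Lemma~\ref{lem:P}(i) at layer $1$, with
$p=p_1>2$.

Let $V_c=\eps_c\int_0^\infty\mathbf 1_{\{|V_c|>t\}}\,dt$ be i.i.d.\ symmetric
variables, independent of $(F_c)$. Condition on the $|V_c|$ and use that the
$F_c$ are i.i.d.\ to obtain
\begin{equation}\label{eq:L21}
\E\Nd{\frac1{\sqrt k}\sum_{c\le k}V_cF_c}
\le\beta(\delta)\int_0^\infty\E\sqrt{\frac{\#\{c\le k:|V_c|>t\}}k}\;dt
\le\beta(\delta)\,\|V_1\|_{2,1},
\end{equation}
where $\|V\|_{2,1}:=\int_0^\infty\sqrt{\PP(|V|>t)}\,dt$. For laws in $\CV_p$,
Markov's inequality gives $\|V_1\|_{2,1}\le p/(p-2)$. Summing over $m$, we see
that $(Z^{(1)}_{n,\nu})$ is tight.

Next, $t^2\,\PP(\|F_1\|_\infty>t)\to0$ by Proposition~\ref{prop:classical}(v).
Hence $\PP(\max_{c\le k}\|F_c\|_\infty>\sqrt k)\to0$ and, because $p>2$,
\[
k^{1-p/2}\,\E\min\bigl(\|F_1\|_\infty,\sqrt k\bigr)^p
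=k^{1-p/2}\int_0^{\sqrt k}pt^{p-1}\,\PP(\|F_1\|_\infty>t)\,dt\longrightarrow0 .
\]
It follows that $k^{-p/2}\sum_{c\le k}\nd{F_c}^p\to0$ in probability as
$k\to\infty$, uniformly in $\delta$. For each fixed $k$, the same quantity tends
to zero almost surely as $\delta\to0$. Therefore $\sum_j\nd{f^{(1)}_j}^p$
vanishes, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
Write $r=r_1$, $C=C_1$ and $h_c=h^{(1)}_c$. We have
$\E\|T^{(1)}_m\circ h_1\|_\infty^2<\infty$, which gives \eqref{eq:L2}. As in
Proposition~\ref{prop:step}, it suffices to verify the conditions of
Lemma~\ref{lem:P}(i) with exponent $2$. By dominated convergence,
\[
\E\sum_j\nd{f^{(1)}_j}^2=\frac1{M_1}\sum_m\E\nd{T^{(1)}_m\circ h_1}^2
\longrightarrow0\qquad(\delta\to0).
\]
Let $\kappa_c:=\lceil1+\|h_c\|_\infty\rceil$, and let $\lambda_c$ be associated
with $\kappa_c$ by Lemma~\ref{lem:level}. Since $\E\kappa_c^{2r}<\infty$, the
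variable $\lambda_c$ has all moments, and $\E[\lambda_c\kappa_c^{2r-2}]<\infty$
by H\"older's inequality. Consider the processes \eqref{eq:R} with $\ell=0$ and
$\nu\in\CV_2$, and condition on the $\kappa_c$ and the $|V_c|$. The summands
remain independent and symmetric. By \eqref{eq:lip}, Lemma~\ref{lem:level} and
Proposition~\ref{prop:classical}(i), under the conditional law,
\[
\|R_{n,\nu}(\bx)-R_{n,\nu}(\by)\|_{\psi_2}\le K\,\Xi\,\|G(\bx)-G(\by)\|_{L^2},
\qquad\Xi^2:=\frac1C\sum_cV_c^2\lambda_c\kappa_c^{2r-2}.
\]
Take $G$ independent of everything else. As $\E\,\Xi^2\le K$, the processes
$K\,\Xi\,G$ form a tight family. Also $\E R_{n,\nu}(\bx_0)^2\le K$. By
Lemma~\ref{lem:comparison}, $(R_{n,\nu})$ is tight. Hence $(\mathrm P_1)$ holds
and Lemma~\ref{lem:conclusion} applies.
\end{proof}

\subsection{Optimality of the assumptions}\label{sec:sharp}

We use Esseen's concentration inequality \cite{Esseen}, see also
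\cite[Chapter~III]{Petrov}. If $X_c$ are independent real random variables and
$\widetilde X_c$ is the difference of two independent copies of $X_c$, then
\begin{equation}\label{eq:esseen}
\PP\Bigl(\Bigl|\sum_cX_c\Bigr|\le t\Bigr)
\le Kt\Bigl(\sum_c\E\min(\widetilde X_c^2,t^2)\Bigr)^{-1/2},\qquad t>0,
\end{equation}
with an absolute constant $K$.

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
All functions are evaluated at the single input $1$. Let $k$ be the smallest
index with $\E|W^{(k)}|^{p_k}=\infty$, and take $C_\ell(n)=n$ for
$1\le\ell\le k$. If $k\ge1$, then \eqref{eq:indFD} holds at layer $k$, and
$\Sigma^{(k)}>0$ because the weights are non-constant.

Suppose first that $k=L$, so that the symmetrization $\widetilde W$ of
$W^{(L)}$ has infinite variance. Apply \eqref{eq:esseen} to $h^{(L+1)}_1$
conditionally on $\CF_L$. The sum on its right-hand side is at least
\[
\E\Bigl[\min\Bigl(\widetilde W^2,\frac{t^2}{\max_j|f^{(L)}_j|^2}\Bigr)
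\Bigm|\CF_L\Bigr]\sum_j|f^{(L)}_j|^2,
\]
which tends to infinity in probability by \eqref{eq:indFD}. This proves the
claim when $k=L$.

Let now $k<L$, and set
\[
s_{\ell,n}:=\E\bigl[|h^{(\ell)}_1|^{2r_\ell}\mid\CF_{\ell-1}\bigr]\in[0,\infty],
\qquad\ell=k+1,\dots,L .
\]
With probability tending to one, some feature $f^{(k)}_j$ is nonzero. This
follows from \eqref{eq:indFD} if $k\ge1$, and is obvious if $k=0$. A finite sum
of independent variables lies in $L^{p_k}$ only if each summand does, so
$s_{k+1,n}=\infty$ on that event.

We choose the remaining widths one at a time. Suppose that
$C_1,\dots,C_{\ell-1}$ have been chosen and that $s_{\ell,n}\to\infty$ in
probability. Put $y_c:=|h^{(\ell)}_c|^{2r_\ell}$. By monotone convergence there
are deterministic $R_n\ge1$ such that
$\E[\min(y_1,R_n)\mid\CF_{\ell-1}]\ge\min(s_{\ell,n},n)-1$ with probability at
least $1-1/n$. Choose $C_\ell(n)\ge nR_n^2$. By the conditional Chebyshev
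inequality,
\[
\bar y_n:=\frac1{C_\ell}\sum_{c\le C_\ell}\min(y_c,R_n)\longrightarrow\infty
\qquad\text{in probability}.
\]
Let $\widetilde W$ be the symmetrization of $W^{(\ell)}$, and let $t\ge1$. Since
$R_n\le C_\ell$,
\[
\min\bigl(y_c\widetilde W^2/C_\ell,\,t^2\bigr)
\ge\min(y_c,R_n)\min(\widetilde W^2,1)/C_\ell .
\]
As $\E\min(\widetilde W^2,1)>0$, \eqref{eq:esseen} gives
$\PP(|h^{(\ell+1)}_1|\le t\mid\CF_\ell)\le Kt\,\bar y_n^{-1/2}$. Hence
$|h^{(\ell+1)}_1|\to\infty$ in probability. If $\ell=L$ we are done. Otherwise
$s_{\ell+1,n}\ge t^2\,\PP(|h^{(\ell+1)}_1|>t\mid\CF_\ell)$ for every $t\ge1$, so
$s_{\ell+1,n}\to\infty$ in probability and the construction continues.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $a\in\RE^D$, let $(a^*_j)$ be the decreasing rearrangement of $(|a_j|)$, and
consider the Lorentz norm
\[
|a|_{2,1}:=\int_0^\infty\sqrt{\#\{j:|a_j|>t\}}\;dt
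=\sum_j\bigl(\sqrt j-\sqrt{j-1}\bigr)a_j^* .
\]
For i.i.d.\ real variables $\xi_c$, the Glivenko--Cantelli theorem and Fatou's
lemma give
\begin{equation}\label{eq:fatou}
\liminf_{k\to\infty}k^{-1/2}\,|(\xi_c)_{c\le k}|_{2,1}\ge\|\xi_1\|_{2,1}
\qquad\text{almost surely}.
\end{equation}

\emph{The weights and the widths.}
Let $W^{(2)}$ be symmetric, with $\PP(|W^{(2)}|>t)=(t\log t)^{-2}$ for large
$t$. It has finite variance, and $\|W^{(2)}\|_{2,1}=\infty$. Write $W^{(2)}_c$
for the weights of the first output channel. By \eqref{eq:fatou}, there are
integers $k_n\ge2^n$ such that the events
\[
\Omega_n:=\bigl\{k_n^{-1/2}\,|(W^{(2)}_c)_{c\le k_n}|_{2,1}\ge8^n\bigr\}
\]
have probability at least $1-2^{-n}$. Let $W^{(1)}$ be symmetric, with
$|W^{(1)}|=\sum_{n\ge1}2^{-n}\sqrt{k_n}\,\mathbf 1_{A_n}$ for disjoint events
$A_n$ of probability $1/k_n$. Then $W^{(1)}$ has finite variance and
$\|W^{(1)}\|_{2,1}\le\sum_n2^{-n}=1$.

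Take $C_2(n)=k_n$. Then
\[
h^{(3)}_1=\frac1{\sqrt{C_1}}\sum_{c'\le C_1}V_{c'}h^{(1)}_{c'},\qquad
V_{c'}:=\frac1{\sqrt{k_n}}\sum_{c\le k_n}W^{(1)}_{c',c}W^{(2)}_c .
\]
Condition on $(W^{(2)}_c)$, and set
$m(t):=\#\{c\le k_n:2^{-n}|W^{(2)}_c|>t\}$. The $V_{c'}$ are then i.i.d.\ sums
of independent symmetric terms. L\'evy's inequality for the largest term
\cite[Proposition~2.3]{LT} shows that $|V_1|>t$ with conditional probability at
least
\[
\frac12\Bigl(1-\bigl(1-1/k_n\bigr)^{m(t)}\Bigr)\ge\frac{m(t)}{4k_n}.
\]
On $\Omega_n$, the conditional law therefore satisfies
$\|V_1\|_{2,1}\ge\frac12\,2^{-n}8^n>4^{n-1}$. By \eqref{eq:fatou}, we can choose
$C_1(n)\ge n$ so that
\begin{equation}\label{eq:Vlarge}
\PP\Bigl(C_1^{-1/2}\,|(V_{c'})_{c'\le C_1}|_{2,1}\ge4^{n-1}\Bigr)\ge1-2^{1-n}.
\end{equation}

\emph{The first layer.}
Set $D_n:=2^nC_1(n)^2$, and let $B$ be the $\ell^1$ sum of the spaces
$(\RE^{D_n},|\cdot|_{2,1})$, $n\ge1$. Let $\CX$ be the unit ball of the dual of
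$B$ with the weak$^*$ topology. It is compact and metrizable, and $B$ embeds
linearly and isometrically into $\CC(\CX,\RE)$. Define
\[
h^{(1)}_c:=\bigl(2^{-n}e_{I_{n,c}}\bigr)_{n\ge1}\in B,
\]
where $e_i$ are the coordinate vectors and the $I_{n,c}$ are independent and
uniform on $\{1,\dots,D_n\}$. Then $\|h^{(1)}_c\|_\infty=1$. With probability at
least $1-2^{-n}$, the indices $I_{n,c}$, $c\le C_1(n)$, are distinct. Looking
only at the $n$-th block and using \eqref{eq:Vlarge}, we obtain
\[
\PP\bigl(\|h^{(3)}_1\|_\infty\ge2^{n-2}\bigr)\ge1-3\cdot2^{-n}.
\]

\emph{Verification of {\rm(a)} and {\rm(b)}.}
Fix $n$ and $k$. Let $S$ be the first coordinate of
$\sum_{c\le k}\eps_ce_{I_{n,c}}$, and put $\gamma:=k/D_n$. Then
$\PP(S\ne0)\le\gamma$ and $\E S^4\le\gamma+3\gamma^2$. Hence $\PP(|S|>t)$ is at
most $\gamma\min(1,4t^{-4})$ if $\gamma\le1$, and at most
$\min(1,4\gamma^2t^{-4})$ if $\gamma\ge1$. In both cases Jensen's inequality
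gives
\[
\E\Bigl|\sum_{c\le k}\eps_ce_{I_{n,c}}\Bigr|_{2,1}
\le\int_0^\infty\sqrt{D_n\,\PP(|S|>t)}\;dt\le3\sqrt k .
\]
Thus the $n$-th block of $k^{-1/2}\sum_{c\le k}\eps_ch^{(1)}_c$ has expected
norm at most $3\cdot2^{-n}$, for every $k$. The sets
$\{(b_n)\in B:\sum_nn\,|b_n|_{2,1}\le R\}$ are compact, so Markov's inequality
gives (a). Finally, \eqref{eq:L1tight}, \eqref{eq:L21} and
$\|W^{(1)}\|_{2,1}\le1$ show that each channel of the second layer is tight.
Together with Theorem~\ref{thm:fd}, this gives (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGRS}
K.~Balasubramanian, L.~Goldstein, N.~Ross, and A.~Salim,
\emph{Gaussian random field approximation via Stein's method with applications
to wide random neural networks}, Appl. Comput. Harmon. Anal. \textbf{72}
(2024); arXiv:2306.16308.

\bibitem{BM}
P.~L. Bartlett and S.~Mendelson,
\emph{Rademacher and Gaussian complexities: risk bounds and structural
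results}, J. Mach. Learn. Res. \textbf{3} (2002), 463--482.

\bibitem{BD}
F.~Bassetti and V.~De~Palma,
\emph{Gaussian equivalence for CNN with non-Gaussian weights},
arXiv:2610.25928 (2026).

\bibitem{BDL}
F.~Bassetti, V.~De~Palma, and L.~Ladelli,
\emph{Large deviation principles for convolutional Bayesian neural networks},
arXiv:2603.06023 (2026).

\bibitem{Bracale}
D.~Bracale, S.~Favaro, S.~Fortini, and S.~Peluchetti,
\emph{Large-width functional asymptotics for deep Gaussian neural networks},
International Conference on Learning Representations, 2021.

\bibitem{Celli}
L.~Celli,
\emph{Wide neural networks with general weights: convergence rate and explicit
dependence on the hyper-parameters}, arXiv:2601.21539 (2026).

\bibitem{Esseen}
C.-G. Esseen,
\emph{On the concentration function of a sum of independent random variables},
Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{9} (1968), 290--308.

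\bibitem{Garriga}
A.~Garriga-Alonso, C.~E. Rasmussen, and L.~Aitchison,
\emph{Deep convolutional networks as shallow Gaussian processes},
International Conference on Learning Representations, 2019.

\bibitem{GKR}
F.~Giovagnini, S.~Kotitsas, and M.~Romito,
\emph{Universality in deep neural networks: an approach via the Lindeberg
exchange principle}, arXiv:2605.02771 (2026).

\bibitem{GolikovYang}
E.~Golikov and G.~Yang,
\emph{Non-Gaussian tensor programs},
Advances in Neural Information Processing Systems \textbf{35}, 2022.

\bibitem{Hanin}
B.~Hanin,
\emph{Random neural networks in the infinite width limit as Gaussian
processes}, Ann. Appl. Probab. \textbf{33} (2023), 4798--4819.

\bibitem{JM}
N.~C. Jain and M.~B. Marcus,
\emph{Central limit theorems for $C(S)$-valued random variables},
J. Funct. Anal. \textbf{19} (1975), 216--231.

\bibitem{LT86}
M.~Ledoux and M.~Talagrand,
\emph{Conditions d'int\'egrabilit\'e pour les multiplicateurs dans le TLC
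banachique}, Ann. Probab. \textbf{14} (1986), 916--921.

\bibitem{LT}
M.~Ledoux and M.~Talagrand,
\emph{Probability in Banach spaces}, Springer, Berlin, 1991.

\bibitem{Lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and
J.~Sohl-Dickstein, \emph{Deep neural networks as Gaussian processes},
International Conference on Learning Representations, 2018.

\bibitem{Matthews}
A.~G. de~G. Matthews, M.~Rowland, J.~Hron, R.~E. Turner, and Z.~Ghahramani,
\emph{Gaussian process behaviour in wide deep neural networks},
arXiv:1804.11271 (2018).

\bibitem{Mendelson}
S.~Mendelson,
\emph{Upper bounds on product and multiplier empirical processes},
Stochastic Process. Appl. \textbf{126} (2016), 3652--3680.

\bibitem{Neal}
R.~M. Neal, \emph{Bayesian learning for neural networks},
Springer, New York, 1996.

\bibitem{Novak}
R.~Novak et al.,
\emph{Bayesian deep convolutional networks with many channels are Gaussian
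processes}, International Conference on Learning Representations, 2019.

\bibitem{Petrov}
V.~V. Petrov, \emph{Sums of independent random variables},
Springer, Berlin, 1975.

\bibitem{Tal}
M.~Talagrand, \emph{Regularity of Gaussian processes},
Acta Math. \textbf{159} (1987), 99--149.

\bibitem{vdVW}
A.~W. van~der Vaart and J.~A. Wellner,
\emph{Weak convergence and empirical processes}, Springer, New York, 1996.

\bibitem{Ver}
R.~Vershynin, \emph{High-dimensional probability},
Cambridge University Press, Cambridge, 2018.

\end{thebibliography}

\end{document}
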